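# Feedback in DP-HyPO: A Phase Transition in the Privacy Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-HyPO allows a private hyperparameter search to adapt its sampling distribution to earlier runs, provided that the density stays between $c$ and $C$ times the prior. Its guarantee contains a surcharge proportional to $\log(C/c)$, which does not shrink when the runs become more private. We ask which update rules really pay this surcharge.

Suppose that changing one of $l$ past runs moves the sampling distribution by at most $\kappa/l$ in total variation, and its relative density by $O(1/l)$. For fixed $c$ and $C$, horizon $n$, and $\varepsilon$-DP runs with $\varepsilon\le1$, we prove that the worst-case privacy loss is $\Theta(\min\{1,\varepsilon R\})$. Here $R=1$ for $\kappa<1$, $R=1+\log n$ for $\kappa=1$, and $R=n^{(\kappa-1)/(2\kappa-1)}$ for $\kappa>1$.

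We also show that the Gaussian process version of DP-HyPO can pay essentially the whole surcharge for arbitrarily small $\varepsilon$ when its surrogate is misspecified. Weighting the observations by their inverse sampling densities makes the loss $O(\varepsilon)$ at every horizon.

## 1 Introduction

Selecting the best of many differentially private (DP) training runs can reveal much more than a single run. Liu and Talwar [2] and Papernot and Steinke [3] showed that a random number of runs keeps this cost under control. If each run is $\varepsilon$-DP and their number is truncated negative binomial with shape $\theta$, then random search is $(2+\theta)\varepsilon$-DP.

Wang, Gao, Zhang, Su and Shen [1] extended this result to adaptive search. In their framework, DP-HyPO, the sampling distribution may change after every run, as long as its density relative to the prior lies in a band $[c,C]$. They bound the total privacy loss by
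$$
\varepsilon_{\rm tot}\le(2+\theta)\Big(\varepsilon+\log\frac Cc\Big).\tag{1.1}
$$

The second term behaves strangely. When $\varepsilon=0$, the runs carry no information about the data, and neither does a search that learns from them. Yet (1.1) charges the full price of the band. Under a small total budget, it therefore forces $C/c$ to be close to one, which leaves almost no room to adapt. Composition gives a bound that vanishes with $\varepsilon$, but that bound grows with the number of runs.

This leads to our question: *Which update rules turn a small leak in each run into a large leak in the selected model, and how many runs do they need?*

The answer depends on feedback. A run influences which hyperparameters are tried next, and those trials influence later ones. There is a sharp threshold above which this loop amplifies the leak.

### 1.1 Our Contributions

- **We bound the privacy loss by the fluctuations of the sampling distribution.** Theorem 1 applies to the unmodified framework. In particular, a rule whose density concentrates at rate $l^{-1/2}$ after $l$ runs has loss $O(\varepsilon)$ at every horizon.

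- **We determine the worst-case loss of stable rules up to constant factors.** Theorem 2 gives matching upper and lower bounds below, at, and above the critical gain $\kappa=1$. It also settles the case of unrestricted rules.

- **We exhibit and repair a leak in the Gaussian process algorithm.** In a two-point example, the algorithm of [1] has loss $O(\varepsilon)$ when its inverse temperature is below one. Above one, a fixed configuration can have constant loss however small $\varepsilon$ is, and can come arbitrarily close to (1.1) (Theorem 3). The leak disappears if the surrogate is well specified or its observations are importance weighted (Theorem 4).

These results concern orders of growth for a fixed band. Our constants are not optimized, and they do not improve on (1.1) at the large budgets used in the experiments of [1].

## 2 Preliminaries

### 2.1 Differential Privacy and DP-HyPO

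An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in E)\le e^\varepsilon\mathbb P(M(D')\in E)+\delta$ for all neighboring datasets $D,D'$ and all events $E$. We write $\varepsilon$-DP when $\delta=0$ [8].

We consider $\varepsilon$-DP base algorithms $M_\lambda$, indexed by a finite set $\Lambda$, with outputs in a finite set $\mathcal Y$. Each output $y$ records its hyperparameter $\lambda(y)$ and its score $q(y)$. Outputs are totally ordered by score, with a fixed rule for ties.

Fix a prior $\pi^{(0)}$ with full support and constants $0<c<1<C$. An *update rule* maps each history $(y_1,\dots,y_l)$ to a distribution
$$
\pi^{(l)}=w_l\,\pi^{(0)},\qquad c\le w_l(\lambda)\le C,\qquad w_0\equiv1 .
$$
As in the pseudocode of [1], the rule sees the data only through the runs. For $\theta>-1$ and $\gamma\in(0,1)$, the distribution $\mathrm{NegBin}(\theta,\gamma)$ is given by
$$
\mathbb P(T=k)\propto(1-\gamma)^k\prod_{j=1}^{k-1}\frac{j+\theta}{j+1},\qquad k\ge1 .
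$$

> **Framework 1 (DP-HyPO [1]).**
> 1. Draw $T\sim\mathrm{NegBin}(\theta,\gamma)$.
> 2. For $j=1,\dots,T$, draw $\lambda_j\sim\pi^{(j-1)}$ and $Y_j\sim M_{\lambda_j}(D)$, then compute $\pi^{(j)}$.
> 3. Return $\max_{j\le T}Y_j$.

We call $n=1/\gamma$ the *horizon*. It equals $\mathbb ET$ in the geometric case $\theta=1$. We write $\varepsilon_{\rm tot}$ for the smallest number such that Framework 1 is $\varepsilon_{\rm tot}$-DP. We regard $Y_1,Y_2,\dots$ as an infinite sequence independent of $T$, with natural filtration $(\mathcal F_l)$.

### 2.2 Related Work

The closest work is [1], which addresses a question about adaptive search raised in [2]. We know of no published improvement of (1.1). Other work on private selection studies random dropping [4], ex-post guarantees [5], computational lower bounds [6], and the tightness of the bounds for random search [7].

Composition gives square-root growth in the number of runs under approximate DP [9]. Lin et al. [10] obtain such growth under pure DP by randomizing the output. Zou [11] obtains it for query release by smoothing the input and bounding logarithmic derivatives. Our bound for unrestricted rules is in the same spirit, but needs no added noise. Our other upper bounds grow more slowly than composition allows.

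Kusner et al. [12] use convergence of a Gaussian process posterior to bound its sensitivity, assuming a joint Gaussian process model over datasets and hyperparameters. Sopa et al. [13] privatize local Bayesian optimization through approximate gradients. Restricting an adaptive analyst by a stability condition was proposed by Zrnic and Hardt [14] in the study of generalization.

Several of our tools are classical:

- Theorem 1 builds on the covariance argument behind the Cramér–Rao inequality and the generating function method of [3].
- Our lower bounds use nonlinear urns [15], one of them a variant of the elephant random walk [16]. The trapping effect in Theorem 3 is Pemantle's convergence to a touchpoint [17], of which we prove the uniform version that we need.
- Self-confirming behavior of misspecified learners is well known [18]. So is inverse probability weighting [19], including its use against misspecification in bandits [20].

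## 3 The Privacy Cost of General Update Rules

### 3.1 A Fluctuation Bound

Pure DP must protect even very rare outputs, and a rule may react strongly to seeing one. We therefore allow one run to be *planted*. Let $\mathbb P_{i,y}$ be the law of the process in which $Y_i$ is set to $y$ and all other runs are generated as usual.

**Definition 1.** The *fluctuation* of a rule is
$$
\Delta(m,l)=\sup\Big(\mathbb E_{i,y}\operatorname{Var}_{i,y}\big(w_l(\lambda)\mid\mathcal F_m\big)\Big)^{1/2}.
$$
The supremum is over $\lambda$, $i$, $y$, and all families of output laws $\big((1-t)M_{\lambda'}(D)+tM_{\lambda'}(D')\big)_{\lambda'\in\Lambda}$, with $D,D'$ neighboring and $t\in[0,1]$.

Thus $\Delta(m,l)$ measures how much of $w_l$ is still undecided after $m$ runs. It is at most $C$, and it vanishes for $l\le m$.

**Theorem 1.** *Let $V:[1,\infty)\to[1,\infty)$ be nondecreasing, with $V(x)/x$ nonincreasing. Suppose that*
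$$
\sum_{m\in\{1,2,4,\dots\}}\sqrt m\,\Delta(m,l)\le V(l)\qquad\text{for all }l\ge1 .
$$
*Then*
$$
\varepsilon_{\rm tot}\le(3+\theta)(16C/c)^{3+\theta}\,V(n)\,\varepsilon .
$$

For example, $\Delta(m,l)=O(l^{-1/2})$ permits a constant $V$. The density may concentrate around a value that depends on the data, and no assumption is made about the sensitivity of that value. The proofs for this section are in Appendix A.

### 3.2 A Phase Transition for Stable Rules

The following condition can be checked from the rule alone.

**Definition 2.** A rule is *$(\kappa,L)$-stable* if any two histories of length $l$ that differ in one entry produce distributions satisfying
$$
\mathrm{TV}\big(\pi^{(l)},\pi'^{(l)}\big)\le\frac\kappa l,\qquad\|w_l-w'_l\|_\infty\le\frac Ll .
$$
We call $\kappa$ the *gain*. The choice $\kappa=L=\infty$ imposes no restriction.

For an example, let $Q(\cdot\mid y)\le C\pi^{(0)}$ be any proposal distribution, such as one that searches near $\lambda(y)$ when $q(y)$ is high. For $\kappa\le1-c$, the rule
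$$
\pi^{(l)}=(1-\kappa)\pi^{(0)}+\frac\kappa l\sum_{j\le l}Q(\cdot\mid Y_j)
$$
respects the band and is $(\kappa,\kappa C)$-stable.

**Theorem 2.** *Fix $\kappa\in(0,\infty]$ and $L\ge3\kappa$, with $L$ finite if $\kappa$ is finite. For all $n>1$ and $0<\varepsilon\le1$,*
$$
\sup\varepsilon_{\rm tot}\asymp\min\{1,\varepsilon R_\kappa(n)\},\qquad
R_\kappa(n)=\begin{cases}1,&\kappa<1,\\ 1+\log n,&\kappa=1,\\ n^{(\kappa-1)/(2\kappa-1)},&1<\kappa<\infty,\\ \sqrt n,&\kappa=\infty.\end{cases}
$$
*The supremum is over all search spaces, priors, $(\kappa,L)$-stable rules and $\varepsilon$-DP base algorithms. The implied constants depend only on $\theta,c,C,\kappa,L$. The upper bound $\varepsilon_{\rm tot}\lesssim\varepsilon R_\kappa(n)$ also holds without the restrictions $L\ge3\kappa$ and $\varepsilon\le1$.*

The exponent has a simple interpretation. The first $m$ runs contain a signal of size $\varepsilon$ and sampling noise of size $m^{-1/2}$. By time $n$, feedback can multiply both by $(n/m)^{\kappa-1}$. Amplification stops helping once the noise alone fills the band. The best choice of $m$ therefore satisfies $(n/m)^{\kappa-1}=\sqrt m$, which gives $R_\kappa(n)$.

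For $\kappa<1$, any fixed band thus costs only a constant factor more than random search. For every $\kappa$, the bound (1.1) has the wrong order whenever $\varepsilon R_\kappa(n)\to0$.

## 4 Application: The Gaussian Process Rule

### 4.1 Algorithm Description

In this section the prior $\pi^{(0)}$ is uniform and scores lie in $[0,1]$. The surrogate is a Gaussian process with mean $\mu_0:\Lambda\to[-1,1]$ and kernel $\phi(\lambda)^\top\phi(\lambda')$. The other parameters are a noise level $\sigma>0$, an exploration weight $\tau\ge0$, and an inverse temperature $\beta>0$.

> **Algorithm 2 (Gaussian process update).**
> 1. Assign observation $j$ the noise variance $\sigma^2/\omega_j$. The *unweighted* rule uses $\omega_j=1$. The *weighted* rule uses $\omega_j=1/w_{j-1}(\lambda_j)$.
> 2. Compute the posterior mean $\mu_l$ and standard deviation $\sigma_l$.
> 3. Form the density proportional to $\exp(\beta(\mu_l+\tau\sigma_l))$ relative to $\pi^{(0)}$.
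> 4. Let $w_l$ be its Euclidean projection onto the densities with values in $[c,C]$.

The unweighted rule is the one proposed in [1].

### 4.2 Privacy Guarantees

We first show that the surcharge is real for this algorithm. The example is Bayesian linear regression without an intercept, in which $\beta$ plays the role of the gain. Its symmetric band allows any ratio $C/c>1$.

**Theorem 3.** *Consider the unweighted rule with $\Lambda=\{-1,1\}$, $\phi(\lambda)=\mu_0(\lambda)=\lambda$, and $c+C=2$.*

*(a) If $\beta<1$, then $\varepsilon_{\rm tot}\le K\varepsilon$, where $K$ depends only on $\theta,c,\beta$.*

*(b) If $\beta>1$, then for every $\iota>0$ there is a $\sigma$ with the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $n$, some $\varepsilon$-DP base algorithms give*
$$
\varepsilon_{\rm tot}\ge(2+\theta)\Big(\varepsilon+\log\min\Big\{\frac Cc,\,2\beta-1\Big\}\Big)-\iota .
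$$

The update rule in (b) is fixed before $\varepsilon$ is chosen, although the required horizon depends on $\varepsilon$. For $\beta\ge1/c$, the lower bound matches (1.1) up to $\iota$.

The example relies on a score landscape that the surrogate cannot represent. The fit then depends on where the algorithm has sampled, which closes the feedback loop. Our last theorem gives two ways to break this loop. Define
$$
\Sigma=\frac1{|\Lambda|}\sum_\lambda\phi(\lambda)\phi(\lambda)^\top,\qquad
\Sigma_x=\Sigma+\frac{\sigma^2}x\mathrm{Id},\qquad
d(x)=\max\Big\{1,\max_\lambda\phi(\lambda)^\top\Sigma_x^{-1}\phi(\lambda)\Big\}.
$$
We always have $d(x)\le|\Lambda|$. For a stationary kernel on a periodic grid, the inner maximum is the usual effective dimension $\operatorname{tr}(\Sigma\Sigma_x^{-1})$, which can be much smaller.

**Theorem 4.** *There is a constant $K=K(\theta,c,C)$ such that, for every kernel,*
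$$
\varepsilon_{\rm tot}\le K\Big[(1+\beta)\,d(n)+\beta\sigma(\tau+B)\sqrt{d(n)}\Big]\varepsilon
$$
*in each of the following cases.*

*(a) The rule is weighted, the $\varepsilon$-DP base algorithms are arbitrary, and $B=0$.*

*(b) The rule is unweighted, and for every dataset $D$ there is a vector $v_D$ with $\|v_D\|\le B$ such that $\mathbb E\,q(M_\lambda(D))=\mu_0(\lambda)+\phi(\lambda)^\top v_D$ for all $\lambda$.*

Both bounds are $O(\varepsilon)$ uniformly in the horizon. In particular, weighting removes the leak in Theorem 3, where $d(n)=1$. Condition (b) holds automatically when the kernel matrix is nonsingular, but the resulting $B$ can diverge as that matrix approaches singularity. Part (a) has no such dependence. The proofs are in Appendix B.

## 5 Conclusion

The band alone does not determine the privacy cost of DP-HyPO. For stable rules, the order of the worst-case cost is set by the feedback gain, with a transition at gain one. For the Gaussian process rule, misspecification can produce the whole surcharge, and importance weighting prevents it.

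Two directions remain open. The first is to reduce our constants far enough to obtain a practical accountant. The second is to find the corresponding transition under Rényi DP. Appendix C gives an extension to $(\varepsilon,\delta)$-DP runs.

## Appendix A: Proofs of the General Results

### A.1 The Output Distribution

Let $\hat T$ have the size-biased law $\mathbb P(\hat T=k)=k\,\mathbb P(T=k)/\mathbb ET$. Given $\hat T$, let $\hat I$ be uniform on $\{1,\dots,\hat T\}$. The binomial series gives
$$
\mathbb E(1-s)^{\hat T-1}=\Phi(s):=(1+(n-1)s)^{-1-\theta},\qquad0\le s\le1 .
$$
We use the same formula to define $\Phi(s)$ for $s>1$. It implies
$$
\mathbb E\hat T\le(2+\theta)n,\qquad\Phi(s)\le r^{1+\theta}\Phi(rs)\quad\text{for }r\ge1.\tag{A.1}
$$
It also shows that $\hat T/n$ converges in law to a Gamma distribution of shape $1+\theta$ as $n\to\infty$. Hence $\hat I/n$ converges to a law with positive density on $(0,\infty)$.

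For a family of output laws $(P_\lambda)$, put $p(z)=\pi^{(0)}(\lambda(z))P_{\lambda(z)}(z)$. Then
$$
\mathbb P(Y_j=z\mid\mathcal F_{j-1})=w_{j-1}(\lambda(z))\,p(z).
$$
Fix $y$ with $p(y)>0$. For $u\in[0,1]$ and $1\le i\le k$, define
$$
g_u(z)=\mathbf 1\{z<y\}+u\mathbf 1\{z=y\},\qquad s_u=\sum_zp(z)(1-g_u(z)),
$$
$$
b_{k,i}(u)=\mathbb E_{i,y}\Big[w_{i-1}(\lambda(y))\prod_{j\le k,\ j\ne i}g_u(Y_j)\Big],\qquad\bar b(u)=\mathbb E\,b_{\hat T,\hat I}(u).
$$

**Lemma A.1.** *The probability that Framework 1 returns $y$ is*
$$
\mathcal A(y)=\mathbb E[T]\,p(y)\int_0^1\bar b(u)\,du .
$$
*Moreover, $c\,\Phi(Cs_u)\le\bar b(u)\le C\,\Phi(cs_u)$.*

*Proof.* Integrating the derivative of $\prod_{j\le k}g_u(Y_j)$ in $u$ gives
$$
\mathbf 1\Big\{\max_{j\le k}Y_j=y\Big\}=\int_0^1\sum_{i\le k}\mathbf 1\{Y_i=y\}\prod_{j\le k,\ j\ne i}g_u(Y_j)\,du .
$$
The $i$-th summand has expectation $p(y)b_{k,i}(u)$. Averaging over $T$ proves the identity.

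For $j\ne i$, the conditional mean of $g_u(Y_j)$ given $\mathcal F_{j-1}$ lies between $(1-Cs_u)_+$ and $1-cs_u$. Successive conditioning gives
$$
c\,(1-Cs_u)_+^{k-1}\le b_{k,i}(u)\le C\,(1-cs_u)^{k-1},
$$
where $0^0=1$. Now average over $\hat T$, using $\Phi(1)\ge\Phi(Cs_u)$ when $Cs_u>1$. ∎

Between neighboring datasets, $p(y)$ and $s_u$ each change by a factor of at most $e^\varepsilon$. Lemma A.1 and (A.1) therefore also give an independent proof of (1.1).

### A.2 Proof of Theorem 1

**Step 1: Differentiate along a path.** Fix neighbors $D,D'$ and set $P^t_\lambda=(1-t)M_\lambda(D)+tM_\lambda(D')$. The supports of these laws do not depend on $t$. The function $h(z)=\partial_t\log P^t_{\lambda(z)}(z)$ has mean zero under each $P^t_\lambda$, and
$$
|h|\le\eta_t:=\frac{e^\varepsilon-1}{1+\min(t,1-t)(e^\varepsilon-1)},\qquad
\int_0^1\eta_t\,dt=2\log\frac{1+e^\varepsilon}2\le2\varepsilon .
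$$

Fix $t,y,u,k,i$, and abbreviate $s=s_u$ and $\eta=\eta_t$. In Steps 1–3, all expectations and norms refer to $\mathbb P_{i,y}$. For $j\ne i$, put $G_j=g_u(Y_j)$ and $h_j=h(Y_j)$. Put $G_i=w_{i-1}(\lambda(y))/C$ and $h_i=0$.

The variables $G_j$ are adapted and lie in $[0,1]$. The $h_j$ are martingale differences bounded by $\eta$. Write $\Pi_l=G_1\cdots G_l$. Since the update rule does not depend on $t$, differentiating the probability of each history gives
$$
\partial_tb_{k,i}=C\,\mathbb E\Big[\Pi_k\sum_{j\le k}h_j\Big].\tag{A.2}
$$

**Step 2: Bound one block.** Partition $\{1,\dots,k\}$ into blocks $(m,m']$, where $m\in\{0,1,2,4,\dots\}$, $m<k$, and $m'=\min\{k,\max(1,2m)\}$. Fix a block and define
$$
S_l=\sum_{m<j\le\min(l,m')}h_j,\qquad
\hat G_l=\mathbb E[G_l\mid\mathcal F_{l-1}],\qquad
\bar G_l=\mathbb E[G_l\mid\mathcal F_m],\qquad
\Gamma_l=\prod_{l<j\le k}\bar G_j .
$$
Each $\Gamma_l$ is $\mathcal F_m$-measurable. Telescoping gives
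$$
\Pi_k=\Pi_m\Gamma_m+\sum_{l=m+1}^k\Pi_{l-1}\Gamma_l\,(G_l-\bar G_l).
$$
Multiply by $S_k$ and take expectations. The first term vanishes. In the $l$-th summand, we may replace $S_k$ by $S_l$ and then condition on $\mathcal F_{l-1}$. Since $h_l$ has conditional mean zero, this summand contributes
$$
\mathbb E\big[\Pi_{l-1}\Gamma_l\,(\hat G_l-\bar G_l)\,S_{l-1}\big]
+\mathbf 1\{l\le m'\}\,\mathbb E\big[\Pi_{l-1}\Gamma_l\,(G_l-1)\,h_l\big].\tag{A.3}
$$

We use four estimates. Let $\Omega=e^{-cs(k-1)/4}$.

1. For $j\ne i$, we have $\hat G_j\le1-cs$, and also $\bar G_j\le1-cs$ if $j>m$. Hence $\mathbb E[\Pi_{l-1}\Gamma_l]\le e^{-cs(k-2)}\le e\Omega^4$. As the product lies in $[0,1]$, it follows that $\|\Pi_{l-1}\Gamma_l\|_4\le e^{1/4}\Omega$.

2. Integrating the Azuma–Hoeffding tail bound gives $\|S_{l-1}\|_4\le2\eta\sqrt{m'-m}$.

3. For $l\ne i$, we have $\hat G_l=1-\sum_zp(z)(1-g_u(z))\,w_{l-1}(\lambda(z))$. Minkowski's inequality gives $\|\hat G_l-\bar G_l\|_2\le s\,\Delta(m,l-1)$. For $l=i$, this norm is at most $\Delta(m,i-1)$.

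4. We have $\big|\mathbb E[(G_l-1)h_l\mid\mathcal F_{l-1}]\big|\le Cs\eta$.

Apply Hölder's inequality to the first term of (A.3) and sum over $l$. This yields
$$
|\mathbb E[\Pi_kS_k]|\le\eta\Omega\Big[2e^{1/4}\sqrt{m'-m}\,\Big(\Delta(m,i-1)+s\sum_{l\le k}\Delta(m,l-1)\Big)+eCs(m'-m)\Big].
$$

**Step 3: Sum the blocks.** The first block has length one, and every other block has $m'-m\le m$. For each $l<k$, the hypothesis gives
$$
\sum_{\text{blocks}}\sqrt{m'-m}\,\Delta(m,l)\le C+V(k)\le2C\,V(k).
$$
By (A.2) and the inequality $1+ks\le(8/c)e^{cs(k-1)/8}$,
$$
|\partial_tb_{k,i}|\le8C^2\eta\,\Omega\,(1+ks)V(k)\le\frac{64C^2}c\,\eta\,V(k)\,e^{-cs(k-1)/8}.
$$

**Step 4: Average over the number of runs.** The assumptions on $V$ imply $V(k)\le(1+k/n)V(n)$, so $\mathbb EV(\hat T)\le(3+\theta)V(n)$. A nondecreasing and a nonincreasing function of $\hat T$ have nonpositive covariance. Using also $1-e^{-cs/8}\ge cs/16$, we obtain
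$$
\mathbb E\big[V(\hat T)e^{-cs(\hat T-1)/8}\big]\le(3+\theta)V(n)\,\Phi(cs/16).
$$
By (A.1) and Lemma A.1, $\Phi(cs/16)\le(16C/c)^{1+\theta}\,\bar b(u)/c$. The series of derivatives converges uniformly in $t$, and hence
$$
|\partial_t\log\bar b(u)|\le\tfrac14(3+\theta)(16C/c)^{3+\theta}\,V(n)\,\eta_t .
$$
Integrating over $t$ shows that $\log\bar b(u)$ changes by at most half of the claimed bound, for every $u$. The factor $p(y)$ in Lemma A.1 adds at most $\varepsilon$, which is less than the other half. ∎

### A.3 Proof of Theorem 2: Upper Bound

For $\varepsilon\le1$, the bound $\varepsilon_{\rm tot}\lesssim1$ follows from (1.1). It remains to apply Theorem 1 with $V$ a constant multiple of $R_\kappa$. For $\kappa=\infty$, the estimate $\Delta\le C$ suffices.

Let $\kappa$ be finite. Increasing it if necessary, assume that $\kappa\ge3/4$. Take two histories of length $j$ that differ only in the last entry. Continue them under a maximal coupling of the hyperparameters, using the same output whenever the hyperparameters agree.

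Let $N_l$ count the entries in which the histories differ at time $l$. By stability and the triangle inequality, the next run differs with conditional probability at most $\kappa N_l/l$. A planted run creates no new difference. Therefore
$$
\mathbb EN_l\le\prod_{r=j}^{l-1}(1+\kappa/r)\le e^\kappa(l/j)^\kappa .
$$
Since $\|w_l-w_l'\|_\infty\le LN_l/l$, the $j$-th increment of the Doob martingale of $w_l(\lambda)$ has absolute value at most $Le^\kappa l^{\kappa-1}j^{-\kappa}$. For $m\ge1$, orthogonality of the increments gives
$$
\Delta(m,l)^2\le L^2e^{2\kappa}l^{2\kappa-2}\sum_{j>m}j^{-2\kappa}\lesssim\frac1m\Big(\frac lm\Big)^{2\kappa-2}.
$$
Together with $\Delta\le C$, this shows that
$$
\sqrt m\,\Delta(m,l)\lesssim\min\{\sqrt m,\ (l/m)^{\kappa-1}\}.
$$

Now sum over powers of two $m<l$. For $\kappa<1$, the sum is bounded by a convergent geometric series. For $\kappa=1$, it has $O(1+\log l)$ bounded terms. For $\kappa>1$, the bounds decrease geometrically on both sides of $m=l^{(2\kappa-2)/(2\kappa-1)}$, where their value is $R_\kappa(l)$. ∎

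### A.4 Proof of Theorem 2: Lower Bound

Consider first a rule that never adapts. Give the largest output probabilities $r$ and $e^\varepsilon r$ on two neighbors, and let $r\to0$. This shows that $\sup\varepsilon_{\rm tot}\ge\varepsilon$, which settles the cases of $\kappa<1$ and of bounded $n$. From now on, $\kappa\ge1$ and $n$ is large.

**The rule.** Let $\Lambda=\{-1,0,1\}$ with the uniform prior. Put $N=2\lceil n\rceil$ and $a=\frac23\min\{C-1,1-c\}$. A run returns $(\lambda,\xi,q)$, where $\xi\in\{-1,1\}$ has mean $3\mu\geq 0$ and the score $q$ is an independent Bernoulli$(r)$ variable.

Let $X_j=\lambda_j$ if $\lambda_j\ne0$, and let $X_j=\xi_j$ otherwise. For finite $\kappa$ and a parameter $m\ge1$, define
$$
Z_l=\sum_{j\le l}X_j,\qquad
x_l=\operatorname{clip}_{[-a,a]}\Big(\frac{\kappa Z_l}{m+l}\Big),\qquad
w_l(\lambda)=1+\tfrac32\lambda x_l .
$$
This rule respects the band and is $(\kappa,3\kappa)$-stable. For $\kappa=\infty$, take instead $x_l=0$ for $l<N/2$, and $x_l=a\operatorname{sign}(Z_{N/2})$ afterwards.

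In both cases, $X_{l+1}\in\{-1,1\}$ has conditional mean $x_l+\mu$. If $\mu=0$, symmetry gives $\mathbb Ex_l=0$. If $\mu>0$, a monotone coupling with the symmetric process gives $\mathbb Ex_l\ge0$ for every $l$.

**Claim.** *There is a constant $\delta>0$, and there are choices of $m$ and of $0<\mu\lesssim1/R_\kappa(n)$, such that $\mathbb Ex_l\ge\delta$ for $N/2\le l\le N$.*

For $\kappa=\infty$, take $\mu=N^{-1/2}$ and apply the central limit theorem. For finite $\kappa$, define
$$
\alpha_l=\prod_{j=0}^{l-1}\Big(1+\frac\kappa{m+j}\Big),\qquad
\rho_l=\frac{\kappa\alpha_l}{m+l},\qquad
H_l=\sum_{j=1}^l\frac1{\alpha_j},\qquad
U_l=\sum_{j=1}^l\frac{X_j-x_{j-1}-\mu}{\alpha_j}.
$$
If no clipping has occurred before time $l$, induction gives
$$
\frac{\kappa Z_l}{m+l}=\rho_l(\mu H_l+U_l).\tag{A.4}
$$
We have $\alpha_l\asymp(1+l/m)^\kappa$ and $\alpha_l\ge1+l/m$. The latter implies that the martingale $U_l$ satisfies $\mathbb EU_l^2\le m$. Also, $\rho_l/\rho_{l-1}=1+(\kappa-1)/(m+l)\ge1$.

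Set $\delta=2^{-\kappa-3}a$ and $m=K_1N^{(2\kappa-2)/(2\kappa-1)}$. For fixed $K_1\ge1$ and large $N$, we have $m\le N$ and
$$
\rho_N\sqrt m\asymp N^{\kappa-1}m^{1/2-\kappa}=K_1^{1/2-\kappa}.
$$
Choose the constant $K_1$ so that $\rho_N\sqrt m\le\delta^2$. Then choose $\mu$ so that $\mu\rho_NH_N=a/2$.

If $\kappa=1$, then $\rho_NH_N=\sum_{j\le N}(m+j)^{-1}\asymp\log N$. If $\kappa>1$, then $H_N\gtrsim m$, so $\rho_NH_N\gtrsim(N/m)^{\kappa-1}\asymp R_\kappa(n)$. In either case $\mu\lesssim1/R_\kappa(n)$.

By Kolmogorov's maximal inequality, $\max_{l\le N}\rho_N|U_l|\le\delta$ with probability at least $1-\delta^2$. On this event, the right side of (A.4) has absolute value at most $a/2+\delta<a$, so no clipping occurs through time $N$. For $N/2\le l\le N$, we have $\rho_l\ge2^{1-\kappa}\rho_N$ and $H_l\ge H_N/2$. Consequently,
$$
\mathbb Ex_l\ge\mu\rho_lH_l-\delta-2\delta^2\ge2^{-\kappa-1}a-3\delta=\delta .
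$$
This proves the claim.

**From the claim to privacy loss.** The rule ignores the scores. With $n$ fixed, the probability that two runs have score one is $O(r^2)$ as $r\to0$. Since $\mathbb P(\hat I=i)=\mathbb P(T\ge i)/\mathbb ET$, it follows that
$$
\frac1r\,\mathbb P(\text{the output has }q=1,\ \lambda=1)\longrightarrow\mathbb E[T]\Big(\frac13+\frac12\mathbb Ex_{\hat I-1}\Big).
$$
By Section A.1, $\mathbb P(N/2<\hat I\le N)$ is bounded below. For small $r$, the probability of this output event therefore increases by a constant factor greater than one when the mean of $\xi$ changes from $0$ to $3\mu$.

For large $n$ we have $3\mu\le1/2$. Let $k=\lceil6\mu/\varepsilon\rceil$. On a dataset $D\in\{0,1\}^k$, give $\xi$ the mean $3\mu\sum_jD_j/k$. Changing one record changes each output probability by a factor of at most $1+6\mu/k\le e^\varepsilon$, so the base algorithms are $\varepsilon$-DP. Comparing the all-zero and all-one datasets by group privacy gives
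$$
\varepsilon_{\rm tot}\gtrsim1/k\gtrsim\min\{1,\varepsilon R_\kappa(n)\}.\qquad∎
$$

## Appendix B: Proofs for the Gaussian Process Rule

### B.1 Proof of Theorem 3

Write $a=C-1$, $q_j=q(Y_j)$ and $t_l=\sigma^2+l$. The posterior variance is the same at both points, so $\tau$ has no effect. The posterior mean is $\lambda z_l$, where
$$
z_l=\frac{\sigma^2+\sum_{j\le l}\lambda_jq_j}{t_l}\in[-1,1].
$$
For $l\ge1$, the rule is
$$
w_l(\lambda)=1+\lambda\chi(z_l),\qquad\chi(z)=\operatorname{clip}_{[-a,a]}(\tanh\beta z).
$$
Changing one run changes $z_l$ by at most $2/l$. The rule is therefore $(\beta,2\beta)$-stable, and (a) follows from Theorem 2. We now prove (b).

**Step 1: A landscape with a fragile equilibrium.** Fix $0<x<\min\{a,1-1/\beta\}$, and set
$$
z_*=\frac{\operatorname{artanh}x}\beta,\qquad f_0=\frac1{\beta(1-x^2)},\qquad f_1=z_*-f_0x .
$$
Since $\operatorname{artanh}x<x/(1-x^2)$, we have $-f_0x<f_1<0$. Also $f_0(1+x)<1$. Thus $z_*<1$, and $f(\lambda)=f_0+f_1\lambda$ takes values in $(0,1)$.

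When the mean score is $f$, the drift of $z_l$ is governed by
$$
H(z)=f_0\chi(z)+f_1-z .
$$
This function is smooth near $z_*$ and satisfies $H(z_*)=H'(z_*)=0$. It is concave on $[0,\infty)$, so it is nonpositive there and at least $H(0)=f_1$ on $[0,z_*]$. Since $H-f_1$ is odd, $H\le f_1<0$ on $[-z_*,0]$. Hence there are constants $K_0,\zeta>0$ such that
$$
H(z)\ge-K_0(z-z_*)^2\ \text{ on }[-1,1],\qquad H(z)\le0\ \text{ on }[-z_*-\zeta,\infty).\tag{B.1}
$$

**Step 2: The base algorithms.** There are two datasets, $D$ and $D'$. Fix $\bar q\in(\max f,1)$ and $v>0$. Each base algorithm has two ordinary outputs, with scores $0$ and $\bar q$. In addition, $M_1$ has a rare output $y$ with score $(1+\bar q)/2$, and $M_{-1}$ has a rare output $y^*$ with score $1$. In the notation of Section A.1, with primes referring to $D'$, set
$$
p(y)=n^{-2},\qquad p'(y)=e^{-\varepsilon}n^{-2},\qquad p(y^*)=v/n,\qquad p'(y^*)=e^\varepsilon v/n .
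$$
Choose the ordinary probabilities so that the mean score is exactly $f(\lambda)$ on $D$ and $f(\lambda)-\alpha\lambda$ on $D'$. For a sufficiently small $\alpha=\alpha(\varepsilon)>0$ and all large $n$, these algorithms exist and are $\varepsilon$-DP.

**Step 3: Control of the noise.** On $D$, under $\mathbb P_{i,y}$,
$$
z_{l+1}=z_l+\frac{H(z_l)+\xi_{l+1}}{t_{l+1}},\qquad z_0=1 .
$$
On $D'$, the same recursion holds with $H-\alpha$ in place of $H$. In both cases $|\xi_j|\le2$, and $\xi_j$ is a martingale difference except when $j\in\{1,i\}$.

Let $E_l=\sum_{j>l}\xi_j/t_j$. The two exceptional terms contribute at most $4/t_l$. For large $\sigma$, the Azuma–Hoeffding inequality gives
$$
\mathbb P_{i,y}\big(|E_l|>t_l^{-1/3}\big)\le2\exp\big(-t_l^{1/3}/32\big).
$$
Given $\delta>0$, we can therefore choose $\sigma$ so large that the event
$$
\mathcal E=\big\{|E_l|\le t_l^{-1/3}\text{ for all }l\ge0\big\}
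$$
has probability at least $1-\delta$ on either dataset. This choice is independent of $\varepsilon$, $n$ and $i$, as are the further requirements on $\sigma$ below.

**Step 4: On $D$, the process stays above $z_*$.** Work on $\mathcal E$, and put $U_l=z_l-z_*+E_l$ and $\ell_l=2t_l^{-1/3}$. We prove by induction that $U_l\ge\ell_l$. This holds at $l=0$ when $\sigma$ is large.

If it holds at $l$, then $|z_l-z_*|\le\frac32U_l$. By (B.1),
$$
U_{l+1}=U_l+\frac{H(z_l)}{t_{l+1}}\ge U_l-\frac{3K_0U_l^2}{t_{l+1}} .
$$
For large $\sigma$, we have $U_l\le2$, the right side is increasing in $U_l\in[0,2]$, and $9K_0\ell_0\le1$. Therefore
$$
U_{l+1}\ge\ell_l\Big(1-\frac1{3t_{l+1}}\Big)\ge\ell_l\Big(1-\frac1{t_{l+1}}\Big)^{1/3}=\ell_{l+1}.
$$
It follows that $z_l>z_*$, and hence $\chi(z_l)\ge x$, for every $l$.

**Step 5: On $D'$, the process falls below $-z_*$.** Work on $\mathcal E$, and put $U'_l=z_l+E_l$. Its increments are $(H(z_l)-\alpha)/t_{l+1}$, which have absolute value at most $2/t_{l+1}$. Take $\sigma$ so large that $t_0^{-1/3}$ and $2/t_0$ are both at most $\zeta/4$.

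Whenever $U'_l\ge-z_*-\zeta/2$, (B.1) shows that the next increment is at most $-\alpha/t_{l+1}$. The harmonic series diverges, so $U'_l$ falls below this level by a deterministic time $l_0$ that does not depend on $n$ or $i$. Afterwards it never exceeds $-z_*-\zeta/4$. Thus $\chi(z_l)\le-x$ for all $l\ge l_0$.

**Step 6: The likelihood ratio.** For the analysis, replace $\chi(z_l)$ on $D$ by $\max\{\chi(z_l),x\}$ for $l\ge1$. On $D'$, replace it by $\min\{\chi(z_l),-x\}$ for $l\ge l_0$. Each modified process can be coupled to agree with the original on $\mathcal E$. Since $C<2$, each $b_{k,i}(u)$ changes by at most $2\delta$.

Consider indices $i,j>l_0$ with $j\ne i$. The modified process on $D$ satisfies
$$
w_{i-1}(1)\ge1+x,\qquad\mathbb E[1-g_u(Y_j)\mid\mathcal F_{j-1}]\le(1-x)v/n+2/n^2 .
$$
The modified process on $D'$ satisfies
$$
w_{i-1}(1)\le1-x,\qquad\mathbb E[1-g_u(Y_j)\mid\mathcal F_{j-1}]\ge(1+x)e^\varepsilon v/n .
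$$
Condition successively as in Lemma A.1. The first $l_0$ runs affect the resulting bounds by a factor $1+O(1/n)$, and $\mathbb P(\hat I\le l_0)\to0$. We obtain
$$
\liminf_{n\to\infty}\frac{\mathcal A(y)}{\mathcal A'(y)}\ge
e^\varepsilon\,\frac{(1+x)\big(1+(1-x)v\big)^{-1-\theta}-2\delta}{(1-x)\big(1+(1+x)e^\varepsilon v\big)^{-1-\theta}+2\delta}.
$$
Letting first $\delta\to0$ and then $v\to\infty$, the right side tends to $\big(e^\varepsilon\frac{1+x}{1-x}\big)^{2+\theta}$, uniformly over $\varepsilon\in(0,1]$. As $x$ approaches $\min\{a,1-1/\beta\}$, the ratio $\frac{1+x}{1-x}$ approaches $\min\{C/c,2\beta-1\}$. Choosing $x$, $v$, $\delta$ and $\sigma$ in this order proves (b). ∎

### B.2 Proof of Theorem 4

For $f:\Lambda\to\mathbb R$, let $W(f)$ be the projection onto the band of the relative density proportional to $e^{\beta f}$.

**Lemma B.1.** *With $U=C+(C-c)/(1-c)$, we have $\|W(f)-W(f')\|_\infty\le4U\beta\|f-f'\|_\infty$.*

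*Proof.* Let $u$ be the unprojected density, which has mean one under $\pi^{(0)}$. The optimality conditions for the projection give $W(f)=\operatorname{clip}_{[c,C]}(u+\nu)$ for a constant $\nu$.

If $\nu<c$, Markov's inequality gives $1\le c+(C-c)/(c-\nu)$. In all cases, then, $-\nu\le(C-c)/(1-c)$. We may therefore replace $u$ by $\min(u,U)$ in the formula for $W(f)$.

Since $\|\log u-\log u'\|_\infty\le2\beta\|f-f'\|_\infty$, the two truncated densities differ pointwise by at most $r=2U\beta\|f-f'\|_\infty$. If $|\nu-\nu'|\le r$, the claim follows. Otherwise one projection dominates the other pointwise. Both have mean one, so they are equal. ∎

Fix $l$, a planted run, and a family of mixtures as in Definition 1. Let $f(\lambda)$ be the mean score under this family, and write $d=d(l)$. We will find a deterministic function $f^*$ such that, for every $\lambda$,
$$
\big\|w_l(\lambda)-W(f^*)(\lambda)\big\|_2\lesssim\frac{(1+\beta)d+\beta\sigma(\tau+B)\sqrt d}{\sqrt l},\tag{B.2}
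$$
where the constant depends only on $c$ and $C$. This is trivial when $l<d$, so assume that $l\ge d$.

Write $\phi_j=\phi(\lambda_j)$ and $r_j=q(Y_j)-\mu_0(\lambda_j)$, so that $|r_j|\le2$. The posterior is given by
$$
\hat\Sigma=\frac1l\Big(\sigma^2\mathrm{Id}+\sum_{j\le l}\omega_j\phi_j\phi_j^\top\Big),\qquad
\mu_l=\mu_0+\phi^\top\hat\Sigma^{-1}\frac1l\sum_{j\le l}\omega_j\phi_jr_j,\qquad
\sigma_l^2=\frac{\sigma^2}l\phi^\top\hat\Sigma^{-1}\phi .
$$
Set $\psi=\Sigma_l^{-1/2}\phi$ and $\tilde\Sigma=\Sigma_l^{-1/2}\hat\Sigma\,\Sigma_l^{-1/2}$. Then $\|\psi(\lambda)\|^2\le d$ for every $\lambda$.

**The design matrix.** In the unplanted process, the conditional mean of $\omega_j\psi_j\psi_j^\top$ equals $\mathbb E_{\pi^{(0)}}\psi\psi^\top$ in case (a). In case (b), it dominates $c$ times that matrix. Let $Q$ be the average of the deviations from these conditional means. Then $\tilde\Sigma\succeq c\,\mathrm{Id}+Q$.

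All terms of $Q$ except the planted one are martingale differences. Since $\omega_j\le1/c$,
$$
\big(\mathbb E\|Q\|_F^2\big)^{1/2}\le\frac d{c\sqrt l}+\frac{2d}{cl}.
$$
By Chebyshev's inequality, the event $\mathcal G=\{\tilde\Sigma\succeq\frac c2\mathrm{Id}\}$ fails with probability $O(d^2/l)$.

**The regression error.** For any vector $v$, put $f^*=\mu_0+\phi^\top v$ and $e_j=r_j-\phi_j^\top v$. Direct substitution gives
$$
\mu_l-f^*=\psi^\top\tilde\Sigma^{-1}J,\qquad
J=\frac1l\sum_{j\le l}\omega_j\psi_je_j-\frac{\sigma^2}l\Sigma_l^{-1/2}v .
$$

In case (a), choose $v=\Sigma_l^{-1}\mathbb E_{\pi^{(0)}}[\phi\,(f-\mu_0)]$. This vector minimizes $\mathbb E(r-\phi^\top v)^2+\sigma^2\|v\|^2/l$, where the expectation is over one run drawn from the prior. Comparison with $v=0$ shows that the residual has mean square at most $4$ under that law. Moreover, $v^\top\Sigma_lv\le2(v^\top\Sigma v)^{1/2}$ by Cauchy–Schwarz. Hence $\|\Sigma_l^{1/2}v\|\le2$, and $|e_j|\le4\sqrt d$.

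The weight $\omega_j$ cancels the sampling density. Each unplanted vector $\omega_j\psi_je_j$ therefore has conditional mean exactly $(\sigma^2/l)\Sigma_l^{-1/2}v$, and conditional second moment at most $4d/c$. The centered planted term contributes at most $8d/(cl)$ to $\|J\|$. Since $l\ge d$, we conclude that $(\mathbb E\|J\|^2)^{1/2}\lesssim\sqrt{d/l}$.

In case (b), choose $v=(1-t)v_D+tv_{D'}$, so that $f^*=f$. The residuals are bounded by one and are conditionally centered, apart from the planted run. Also, $(\sigma^2/l)\|\Sigma_l^{-1/2}v\|\le\sigma B/\sqrt l$. Hence $(\mathbb E\|J\|^2)^{1/2}\lesssim(\sqrt d+\sigma B)/\sqrt l$.

**Conclusion.** On $\mathcal G$,
$$
\|\mu_l+\tau\sigma_l-f^*\|_\infty\le\frac{2\sqrt d}c\|J\|+\tau\sigma\sqrt{\frac{2d}{cl}} .
$$
Applying Lemma B.1 on $\mathcal G$, and the bound $C$ on its complement, proves (B.2).

The right side of (B.2) bounds $\Delta(m,l)$ for every $m$. The sum of $\sqrt m$ over powers of two below $l$ is at most $4\sqrt l$. Finally, $d(x)$ is nondecreasing and $d(x)/x$ is nonincreasing. Theorem 1 thus applies with $V(x)$ a constant multiple of $(1+\beta)d(x)+\beta\sigma(\tau+B)\sqrt{d(x)}$. ∎

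## Appendix C: Approximately Private Base Algorithms

**Corollary C.1.** *Suppose that the base algorithms are $(\varepsilon,\delta)$-DP with $\delta<1$. In the setting of Theorem 2, 3(a) or 4(a), let $\varepsilon'$ be the upper bound stated there. Then Framework 1 is $(\varepsilon',\delta\,\mathbb ET)$-DP.*

*Proof.* We use the following consequence of the randomized response reduction in [9, 21]. If two laws satisfy the $(\varepsilon,\delta)$-DP inequalities in both directions, they can be written as $(1-\delta)P_0+\delta P_1$ and $(1-\delta)P_0'+\delta P_1'$, with $e^{-\varepsilon}P_0'\le P_0\le e^\varepsilon P_0'$.

Apply this to $M_\lambda(D)$ and $M_\lambda(D')$ for each $\lambda$. The event that all $T$ runs use the first component has the same probability on both datasets, and this probability is at least $1-\delta\,\mathbb ET$.

Conditioned on this event, the procedure is Framework 1 with $\varepsilon$-DP runs and $T\sim\mathrm{NegBin}(\theta,\gamma')$, where $1-\gamma'=(1-\gamma)(1-\delta)$. Its horizon is at most $n$. The stated bounds hold for all $\varepsilon$-DP base algorithms and are nondecreasing in the horizon, so the conditional output laws are within a factor $e^{\varepsilon'}$ of each other. Adding the probability of the complementary event completes the proof. ∎
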